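# Reinforcement learning on arbitrary state spaces: worst-case regret bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case regret of average-reward reinforcement learning when nothing is assumed about the size or geometry of the state space. The next state is a known measurable function of the current state, one of $A$ actions, and an observed random input drawn from one of $K$ unknown distributions. Neither the dynamics nor the distributions need be smooth, discrete or parametric. For large $T$, and up to powers of $\log(KT)$, the minimax regret is $D\sqrt{KT\log A}$ when the diameter is at most $D$. It is $(H^2K\log A)^{1/3}T^{2/3}$ when the bias span is at most $H$ and a known policy leads back to the start in expected time $H$. It is linear in $T$ when only the span is bounded. Both upper bounds come from one algorithm, which reuses samples across states without overfitting them.

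## 1 Introduction

A reinforcement learning agent controls a Markov Decision Process (MDP) whose transitions it must learn while acting. Its regret is the reward lost against the best long-run average. Bounds on regret usually charge for the state space through its cardinality, its dimension, or the complexity of a class of value functions.

For $S$ states, $A$ actions and diameter $D$, Jaksch et al. [2010] proved an upper bound of $\tilde O(DS\sqrt{AT})$ and a lower bound of $\Omega(\sqrt{DSAT})$. Agrawal and Jia [2017] obtained the same upper bound by optimistic posterior sampling. Their first version announced $\tilde O(D\sqrt{SAT})$, which charges for the number of unknown distributions but not for their dimension. The deviation inequality behind that claim was incorrect [Qian et al., 2020]. Their paper also reports the belief that a finite diameter is needed, argues that the lack of episodic restarts is a serious obstacle, and asks for an extension to continuous states.

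For finite MDPs these distinctions have since faded. Regret $\tilde O(\sqrt{HSAT})$ is attainable without restarts, with the bias span $H\le D$ in place of the diameter [Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026].

We study systems with few unknown distributions and an unrestricted state space. The dynamics are $s_{t+1}=f(s_t,a_t,\xi_t)$, where $f$ is known and the observed input $\xi_t$ comes from one of $K$ unknown laws. In pricing, for example, each of $K$ prices has an unknown demand law, while the state may record inventory levels, product ages and any amount of history. A finite MDP is the case $K=SA$.

**Our main contribution** is the minimax regret of this problem under three standard assumptions, which turn out to give three different exponents of $T$.

| Assumption | Minimax regret, up to powers of $\log(KT)$ |
|---|---|
| Diameter at most $D$ | $D\sqrt{KT\log A}$ |
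| Span at most $H$, and a known way back to the start | $(H^2K\log A)^{1/3}\,T^{2/3}$ |
| Span at most $H$ | $T$ |

In the first line, the rate first announced by Agrawal and Jia is optimal once $SA$ is read as the number of unknown laws. The second line covers continuous states with arbitrary measurable dynamics, and improves to $\sqrt T$ if the optimal policy itself returns quickly to the start. The third shows that span cannot replace diameter in general.

Planning in a sampled model can fail badly here. Let the input be a ticket uniform on $\{1,\dots,M\}$, and let the state be the ticket held. Keeping it pays $1/2$, plus $1/2$ if the input matches it. Swapping it for the input pays nothing. A Dirichlet sample of the input law almost surely has a unique most likely ticket, so its optimal policy swaps until it holds that ticket. From any other ticket, this earns nothing for $M$ steps on average.

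Our planner avoids this by using each sample only on a function fixed before the sample is read. It draws on several known ideas:

- Estimating increments of value iteration is recursive variance reduction [Nguyen et al., 2017; Lee et al., 2025].
- Zurek and Chen [2026] combine this with a reference function under a generative model. Their lower-order term depends on a condition number that the span does not control. We need only that the remainder have small variance along the trajectory.
- Monotonicity of Bernstein bounds is due to Zhang et al. [2021].
- Our accounting for reused data draws on profile counting [Zhang et al., 2024], holdout reuse [Dwork et al., 2015] and the resampling argument of Moser and Tardos [2010].

To these we add a rising ceiling, which limits the total movement of value iteration, and random discarding of data in proportion to its use.

**Other related work** has considered shared transition laws as relocatable action models [Leffler et al., 2007], equivalence classes [Asadi et al., 2019], exogenous inputs [Wan et al., 2024] and feedback graphs [Dann et al., 2020]. The regret bounds in the last three works grow polynomially with the number of possible inputs or successor states. Sparse sampling [Kearns et al., 2002] is independent of the state space but needs a simulator. Tiapkin et al. [2022] made optimistic posterior sampling minimax optimal for finite episodic MDPs.

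## 2 Preliminaries and Problem Definition

### 2.1 Markov Decision Process (MDP)

The state space $\mathcal S$ is a measurable space with measurable singletons, and there are $A\ge2$ actions. Each pair $x=(s,a)$ has a reward $r_x\in[0,1]$ and a *source* $k(x)\in\{1,\dots,K\}$. Source $k$ is a probability law $\nu_k$ on an arbitrary measurable space.

Playing $x$ produces a fresh draw $\xi\sim\nu_{k(x)}$ and moves the system to $f(x,\xi)$. All maps are measurable. We write $P_xF$ and $\mathrm{Var}_x(F)$ for the mean and variance of $F(f(x,\xi))$. The starting state $s_1$ is called *home*.

**Definition 1 (Span).** The MDP has span at most $H$ if there are a number $\lambda^*$ and a measurable $h:\mathcal S\to[0,H]$ with
$$\lambda^*+h(s)=\max_a\,(r_{s,a}+P_{s,a}h)\qquad\text{for all }s.\tag{1}$$
Then $\lambda^*$ is the optimal gain, and a maximizing policy $\pi^*$ attains it.

**Definition 2 (Diameter).** The MDP has diameter at most $D$ if, for all $s\ne s'$, some policy reaches $s'$ from $s$ in expected time at most $D$.

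A finite MDP of diameter $D$ has span at most $D$ [Bartlett and Tewari, 2009, Theorem 4].

**Definition 3 (Return policy).** An $H$-return policy reaches home from every state in expected time at most $H$. A reset action is one example.

### 2.2 The reinforcement learning problem

The learner knows $r$, $f$, $k(\cdot)$ and $T$, but not $\nu_1,\dots,\nu_K$. In round $t$ it plays $x_t=(s_t,a_t)$, earns $r_t=r_{x_t}$, and observes $\xi_t$. Its regret is
$$\mathrm{Reg}(T)=T\lambda^*-\sum_{t=1}^Tr_t .$$
The minimax regret of a class is the least worst-case expected regret that a learner can guarantee on it. The symbol $\lesssim$ hides absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ in our results hide only constants and powers of $\log(KT)$.

## 3 Algorithm Description

We first describe the algorithm for an MDP with at most $S$ states. Section 5.4 applies it to general state spaces. Its inputs are $S$, a span bound $\bar H\ge1$, and $\rho\in(0,1)$.

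*Some notation.* Set
$$\iota=\log_2\frac{8KT}{\rho},\qquad L=9\log(SA)+100\iota,\qquad \Lambda=K\iota^2\big(\log(SA)+\iota^2\big),\qquad \eta=\sqrt{\Lambda/T}.$$
We assume $T\ge\Lambda$, since otherwise our bounds are trivial. Let $N$ be the least power of two that is at least $T$. Let $B$ be the greatest power of two that is at most $(T/\Lambda)^{1/4}$. Put $R=3\bar H$ and $\delta=R/N$. The point of $[b,c]$ nearest to $y$ is $\mathrm{clip}(y;b,c)$.

**Rows.** The *levels* are $n=B,2B,\dots,N$, and there are $\ell\le\iota$ of them. The draws of each source are dealt cyclically to $\ell$ streams, one per level. A stream of level $n$ is cut into consecutive *rows* of $12n$ draws. A row has six *segments*. Each segment has $n$ positions, and each position holds two draws.

The *current* row of a stream is its first row not yet discarded. It is *ready* if it has been fully observed. The *active* row of a source is its ready row of highest level. A source with no ready row is *blank*. The *configuration* records the index and readiness of every current row.

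**Probes.** Fix a pair $x$ and a segment of the active row of $k(x)$. Applying $f(x,\cdot)$ to the two draws at position $j$ gives states $y_j,y_j'$. A *probe* $\varphi$ assigns a function $\varphi_j:\mathcal S\to[0,R]$ to each position, with zero at unused positions. Its *target* is $\bar\varphi=\frac1n\sum_j\varphi_j$. Define
$$\hat\mu=\frac1{2n}\sum_j\big(\varphi_j(y_j)+\varphi_j(y'_j)\big),\qquad \hat v=\frac1{2n}\sum_j\big(\varphi_j(y_j)-\varphi_j(y'_j)\big)^2,$$
$$\hat w=\sqrt{L\hat v/n}+RL/n,\qquad \mathrm{lcb}_x(\varphi)=\hat\mu-16\hat w .$$
The *constant probe* of a function places it at all positions. If $k(x)$ is blank, every $\mathrm{lcb}_x$ is zero.

**Value iteration under a rising ceiling.** The routine $\mathrm{Climb}(\mathrm{op},c)$ takes $\mathrm{op}\in\{\max,\min\}$ and a number $c_x$ for each pair. It starts from $F_0=0$ and $q_0=0$. For $i=1,\dots,N$ it sets
$$F_i(s)=\mathrm{clip}\big(\mathrm{op}_a[c_{s,a}+q_{i-1}(s,a)];\,0,\,i\delta\big),\qquad q_i(x)=\mathrm{clip}\big(\tilde q_i(x);\,q_{i-1}(x),\,q_{i-1}(x)+\delta\big).$$
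Whatever the estimates $\tilde q_i$ are, this ensures
$$0\le F_i-F_{i-1}\le\delta.\tag{2}$$

The estimate $\tilde q_i(x)$ is the sum of $\mathrm{lcb}_x$ for two probes, each on its own segment. Let $i'$ and $i''$ be $i$ rounded down to multiples of $N/B$ and $N/n$ respectively.

- The *coarse* segment is divided into $B$ equal blocks. For $jN/B\le i$, every position of block $j$ carries $B(F_{jN/B}-F_{(j-1)N/B})$. The target is $F_{i'}$.
- For $i'<jN/n\le i$, position $j$ of the *fine* segment carries $n(F_{jN/n}-F_{(j-1)N/n})$. The target is $F_{i''}-F_{i'}$.

**The plan.** Given a configuration and a guess $g$ of the gain:

1. Compute $(U_i)=\mathrm{Climb}(\max,\ r_x-g-2\eta)$ on segments 1 and 2. Put $U=\min(U_N,\bar H)$.
2. Put $u_x=\bar H-\mathrm{lcb}_x(\bar H-U)$, using the constant probe on segment 3.
3. Compute $(W_i)=\mathrm{Climb}(\min,\ U(s)+g-\eta-r_x-u_x)$ on segments 4 and 5. Put $W=W_N$, and let $\pi(s)$ be a minimizing action in the last iteration.

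The function $U$ is a reference, and $U-W$ serves as an optimistic bias.

**Audits.** Let $\mathrm{aud}_x(F)=\hat\mu-3\hat w$ for the constant probe of $F$ on segment 6. The audit at a non-blank pair $x$ *passes* if $\mathrm{lcb}_x(\varphi)\le\mathrm{aud}_x(\bar\varphi)$ for every probe $\varphi$ of the plan.

**Working set.** In *global mode*, $\mathcal S_t=\mathcal S$. In *local mode*, $\mathcal S_t$ is the smallest set that contains $s_1$ and is closed under $s\mapsto f(s,a,\xi)$ for all actions $a$ and all previously observed draws $\xi$ of source $k(s,a)$. It contains $s_t$. The plan is defined on all of $\mathcal S$, but its restriction to $\mathcal S_t$ can be computed within $\mathcal S_t$.

> **Algorithm 1.** Start with $g=1$. In each round $t$:
>
> 1. Compute the plan on $\mathcal S_t$.
> 2. If the audit fails at a pair $x$ with state in $\mathcal S_t$, discard the active row of $k(x)$ and go to step 1.
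> 3. If $\max_{\mathcal S_t}W>2\bar H$ and $g>0$, decrease $g$ by $\eta$ and go to step 1.
> 4. Play $a_t=\pi(s_t)$.
> 5. If $k(x_t)$ has an active row, of level $n$, discard it with probability $1/(200\ell n)$.
> 6. Store $\xi_t$.

The inner loop ends because only finitely many rows are complete. In global mode, the running time is polynomial in $S,A,K,T$, counting an evaluation of $f$ as one step.

## 4 Regret Bounds

**Theorem 1.** *Let $A\ge3$ and $K\ge1$, let $D$ and $H$ be integers, and place no restriction on the state space or the input space.*

*(a) Suppose $D\ge7\log_2\max(K,128)$ and $T\ge D^5K\log A$. Over MDPs of diameter at most $D$, the minimax regret is $\tilde\Theta\big(D\sqrt{KT\log A}\big)$.*

*(b) Suppose $H\ge6$ and $T\ge H^7K\log A\,\log^3(3K)$. Over MDPs of span at most $H$ with a known $H$-return policy, the minimax regret is $\tilde\Theta\big((H^2K\log A)^{1/3}T^{2/3}\big)$.*

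*(c) Over MDPs of span at most $1$, the minimax regret is at least $(T-1)/4$. This holds even for finite communicating MDPs with one source and two actions.*

The upper bounds rest on the next theorem. Its exact dependence on $\log S$ matters, because $S$ will be exponentially large.

**Theorem 2.** *Suppose the MDP has at most $S$ states. Suppose $\lambda\in[0,1]$ and $h:\mathcal S\to[0,H]$ satisfy (1) up to an additive error $\eta$ at every state, where $1\le H\le\bar H$. With probability at least $1-5\rho$, Algorithm 1 in global mode satisfies*
$$T\lambda-\sum_{t=1}^Tr_t\ \lesssim\ \sqrt{H\Lambda T}+\bar H\Lambda^{5/8}T^{3/8}.$$
*In local mode the same bound holds with the additional term $\bar H\sqrt{T/\Lambda}$.*

In global mode, the choice $\bar H=(T/\Lambda)^{1/8}$ gives regret $O(\sqrt{H\Lambda T}+H^8\Lambda)$ without knowledge of $H$. So the rate in Theorem 1(a) is also attained, for larger $T$, when $D$ is unknown.

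*Proof of Theorem 2.* The lemmas used below are proved in Section 5 and Appendix B. In round $t$, all functions refer to the plan used in step 4, whose guess is $g_t$. Write $P_t=P_{x_t}$ and $\mathrm{Var}_t=\mathrm{Var}_{x_t}$, and define
$$d_t(F)=F(s_t)-P_tF,\qquad \mathbb V(F)=\sum_t\mathrm{Var}_t(F),\qquad Y=R\sqrt{\Lambda T}.$$
The estimation errors at the played pair are
$$E^0_t=|u_{x_t}-P_tU|,\qquad E^U_t=\max_i|q_i(x_t)-P_tU_i|,\qquad E^W_t=\max_i|q_i(x_t)-P_tW_i|,$$
where each $q_i$ belongs to the corresponding climb. Let $e_t=E^0_t+E^U_t+E^W_t+\delta+2\eta$ and $\alpha_t=d_t(U)+g_t-r_t$.

**(a) Optimism.** By Lemma 5.2, with probability $1-\rho$ every round has $g_t\ge\lambda-\eta$, $U_N(s_t)\le\bar H$ and $W(s_t)\le2\bar H$. So in both climbs the final ceiling $R$ is inactive at $s_t$. Using (2) and $U\le U_N$, the last iterations give
$$\alpha_t\ge-e_t,\qquad \alpha_t\le d_t(W)+E^0_t+E^W_t+\delta+\eta.\tag{3}$$
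In the second climb, $W_i(s_t)\le\max\big(0,\,c_{x_t}+q_{i-1}(x_t)\big)$ and $c_{x_t}\le\alpha_t+E^0_t$. Hence
$$d_t(W_i)\le|\alpha_t|+e_t\qquad\text{for every }i.\tag{4}$$

**(b) Deviation bounds.** Let $\Delta^j=W_{jN/B}-W_{(j-1)N/B}$, which takes values in $[0,R/B]$. Let $v_t=B\sum_{j=1}^B\mathrm{Var}_t(\Delta^j)\le R^2$.

By Lemmas 5.3 and 5.4, with probability $1-3\rho$ the configuration changes $O(\Lambda)$ times, and there are $\vartheta_t\ge0$ with $\sum_t\vartheta_t\lesssim\Lambda$ such that
$$\begin{aligned}
E^0_t&\lesssim\sqrt{\vartheta_t\mathrm{Var}_t(U)}+BR\vartheta_t,\\
E^W_t&\lesssim\sqrt{\vartheta_t(v_t+R^2/B)}+BR\vartheta_t,\\
E^U_t&\lesssim R\sqrt{\vartheta_t}+BR\vartheta_t .
\end{aligned}\tag{5}$$
Since $BR\Lambda\le R\Lambda^{3/4}T^{1/4}\le Y$, Cauchy–Schwarz gives $\sum_te_t\lesssim Y$.

Let $Q$ be the number of rounds in which the plan changes. In global mode, $g$ changes after round 1 only following a change of configuration, so $Q\lesssim\Lambda$. In local mode, $Q\lesssim\Lambda+1/\eta$. In both cases $Q\lesssim\sqrt{\Lambda T}$.

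**(c) Variance bounds.** Lemma B.1 shows that a sequence of functions $F$ with values in $[0,b]$ satisfies
$$\Big|\sum_td_t(F)\Big|\lesssim\sqrt{\iota\mathbb V(F)}+b(Q+\iota),\tag{6}$$
$$\mathbb V(F)\lesssim b\min\Big\{\sum_td_t(F)^+,\ \sum_td_t(F)^-\Big\}+b^2(Q+\iota).\tag{7}$$
With probability $1-\rho$ these hold for $h$, $U$, $\bar H+h-U$, all $W_{jN/B}$ and all $\Delta^j$. For each of them, (6) implies $|\sum_td_t(F)|\lesssim Y$.

Summing the second inequality of (3) gives $\sum_t\alpha_t\lesssim Y$. The first inequality then gives
$$\sum_t|\alpha_t|\lesssim Y.$$
By (4) and the identity $|d|=2d^+-d$, we get $\sum_t|d_t(W_{jN/B})|\lesssim Y$ for every $j$. The same bound follows for each $\Delta^j$. Now (7) yields
$$\mathbb V(W)\lesssim RY,\qquad \mathbb V(\Delta^j)\lesssim RY/B,\qquad \sum_tv_t\lesssim BRY.$$
By (5) and the choice of $B$,
$$\sum_tE^W_t\lesssim\sqrt{\Lambda\,(BRY+R^2T/B)}+BR\Lambda\lesssim R\Lambda^{5/8}T^{3/8}.\tag{8}$$

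It remains to bound the variance of $U$. The approximate Bellman equation gives $d_t(h)\ge r_t-\lambda-\eta\ge-2$, so $\mathbb V(h)\lesssim HT+RY$. Together with $g_t\ge\lambda-\eta$, it also gives $d_t(h-U)\ge-|\alpha_t|-2\eta$, so $\mathbb V(h-U)\lesssim RY$. Therefore $\mathbb V(U)\lesssim HT+RY$, and
$$\sum_tE^0_t\lesssim\sqrt{H\Lambda T}+R\Lambda^{3/4}T^{1/4}.\tag{9}$$

Finally, $\lambda-r_t\le\eta+\alpha_t-d_t(U)$. By (3),
$$T\lambda-\sum_tr_t\le2T\eta+T\delta+\sum_t\big(d_t(W)-d_t(U)\big)+\sum_t(E^0_t+E^W_t).$$
Substituting (6), (8) and (9) bounds the right side by a constant times $\sqrt{H\Lambda T}+R\Lambda^{5/8}T^{3/8}+RQ$. The two bounds on $Q$ finish the proof. ∎

*Proof of Theorem 1.* For (a), Lemma 5.5 shows that the state space is finite, with $\log(SA)\lesssim D\log A$. Apply Theorem 2 in global mode with $H=\bar H=D$ and $\rho=1/T$. Then $\Lambda=\tilde O(KD\log A)$, so the first term has the stated order. The ratio of the second term to the first is $(D^4\Lambda/T)^{1/8}=\tilde O(1)$.

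For (b), apply Lemma 5.6 with $m=\lfloor(HT/(K\log A))^{1/3}\rfloor$. Its first and third terms are at most of the stated order. The ratio of the second term to the first is $(H^4\Lambda_m/T)^{1/8}=\tilde O(1)$.

The lower bounds in (a) and (b) are Proposition A.1, and (c) is Proposition A.2. ∎

## 5 Proofs of the lemmas used in Section 4

### 5.1 Notation

We regard the streams as infinite independent i.i.d. sequences generated in advance. A plan is then defined for every configuration, whether or not it occurs.

For a probe $\varphi$ at $x$ on a row of level $n$, let
$$\mu=P_x\bar\varphi,\qquad v=\frac1n\sum_j\mathrm{Var}_x(\varphi_j),\qquad w=\sqrt{Lv/n}+RL/n.$$
Call the probe *$z$-accurate* if, with $\vartheta=z/n$,
$$|\hat\mu-\mu|\le\sqrt{\vartheta v}+\vartheta R,\qquad \hat v\le2v+\vartheta R^2,\qquad v\le2\hat v+\vartheta R^2.$$
An $L$-accurate probe satisfies
$$|\hat\mu-\mu|\le w,\qquad w/2\le\hat w\le2w.\tag{10}$$

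**Lemma 5.1.** *Fix a configuration, a guess $g$ and a non-blank pair $x$. Condition on all rows except the active row of $k(x)$. Each probe of the plan or its audit at $x$ is $z$-accurate with probability at least $1-4ne^{-z/9}$. The same holds for the constant probe of a fixed function.*

*Proof.* Reveal the positions of the row in the order in which the planner first reads them, with segment 6 last. All pairs of this source read a given position at the same iteration. The function placed at a position is computed before that position is read. Thus each $\varphi_j$ is determined before its two draws are revealed.

Let $u=z/9$, and assume $u\ge1$, since the claim is otherwise trivial. Fact 1(b) gives $|\hat\mu-\mu|\le3\sqrt{uv/n}+2Ru/n$.

The variable $\frac12(\varphi_j(y_j)-\varphi_j(y'_j))^2$ lies in $[0,R^2/2]$ and has conditional mean $\mathrm{Var}_x(\varphi_j)$. Fact 1(a) with $\gamma=R^{-2}$ gives $|\hat v-v|\le v/2+uR^2/n$. The two bounds imply $z$-accuracy and fail with total probability at most $(2n+2)e^{-u}$. ∎

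### 5.2 Optimism

**Lemma 5.2.** *With probability $1-\rho$, in every round $g_t\ge\lambda-\eta$, $U_N(s_t)\le\bar H$ and $W(s_t)\le2\bar H$.*

*Proof.* Consider the two fixed functions $G=h$ and $G=2\bar H-h$. At most $T$ rows of each source can ever become ready. By Lemma 5.1, the constant probes of both functions on segment 6 are $L$-accurate at all pairs and all such rows, except with probability $8NT\,SA\,e^{-L/9}\le\rho$. Assume they are.

We first show that, for a non-blank pair $x$ with state in $\mathcal S_t$,
$$0\le F\le G\text{ on }\mathcal S_t\quad\Longrightarrow\quad\mathrm{aud}_x(F)\le P_xG.\tag{11}$$
All states $y_j,y_j'$ lie in $\mathcal S_t$, so $\hat v(G-F)\le R\,\hat\mu(G-F)$. Put $\theta=L/n$. Since $\sqrt{\hat v}$ is a seminorm,
$$2\sqrt{\theta\hat v(G)}\le2\sqrt{\theta\hat v(F)}+\hat\mu(G-F)+\theta R.$$
By (10), $P_xG\ge\hat\mu(G)-2\hat w(G)\ge\hat\mu(F)-3\hat w(F)$. This proves (11).

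Suppose all audits on $\mathcal S_t$ pass. The functional $\mathrm{aud}_x$ is superadditive, so in either climb $\tilde q_i(x)\le\mathrm{aud}_x(F_{i''})$. Also, $q_i\le\max(0,\tilde q_1,\dots,\tilde q_i)$. We prove two claims by induction on $i$.

*If $g\ge\lambda-\eta$, then $U_i\le h$ on $\mathcal S_t$.* Given the claim up to $i$, (11) gives $q_i(x)\le P_xh$. This also holds at blank pairs. Hence
$$U_{i+1}\le\max(0,\ h+\lambda+\eta-g-2\eta)\le h.$$

*If $g\le\lambda$, then $W_i\le U+\bar H-h$ on $\mathcal S_t$.* Given the claim up to $i$, we have $\bar H-U+W_j\le2\bar H-h$ for all $0\le j\le i$. Superadditivity and (11) give
$$\bar H-u_x+q_i(x)\le2\bar H-P_xh,$$
which again holds at blank pairs. Therefore
$$\min_a[c_{s,a}+q_i(s,a)]\le U(s)+\bar H+g-\eta-\max_a(r_{s,a}+P_{s,a}h)\le U(s)+\bar H-h(s).$$
The right side is nonnegative, so it bounds $W_{i+1}(s)$.

By the second claim, $\max_{\mathcal S_t}W>2\bar H$ can occur in step 3 only if $g>\lambda\ge0$. So $g$ never falls below $\lambda-\eta$, and $W(s_t)\le2\bar H$ in step 4. The first claim gives $U_N(s_t)\le\bar H$. ∎

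### 5.3 Deviation Bounds

The realized configuration depends on the data. A union bound over configurations at every round would add about $K$ to $L$. The next lemma pays this cost only once over the whole run, up to logarithms.

Let $n_t$ be the level of the active row of $k(x_t)$, with $n_t=B/2$ if the source is blank.

**Lemma 5.3.** *With probability $1-3\rho$, the configuration changes $O(K\iota)$ times, and there are $z_t\ge L$ with $\sum_tz_t/n_t\lesssim\Lambda$ such that all probes at $x_t$ in round $t$ are $z_t$-accurate.*

*Proof.* **Step 1: the score of a row.** Fix a configuration and an active row. Let $z$ be the least number for which all plan and audit probes on that row are $z$-accurate, at all pairs of its source in the whole MDP and for all possible $g$. There are at most $10N\cdot SAT$ such probes.

Put $L_0=9\log(160T^3SA)\le L-72\iota$, and define the *score* $Z=(z-L_0)^+/18$. By Lemma 5.1, conditionally on the other rows, $\Pr(Z>u)\le e^{-2u}$. Thus
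$$\mathbb E\big[e^Z\mid\text{all other rows}\big]\le2.\tag{12}$$

Suppose $z\le L$. By convexity $\mathrm{Var}_x(\bar\varphi)\le v$, so (10) gives
$$\mathrm{lcb}_x(\varphi)\le\mu-7w\le\mathrm{aud}_x(\bar\varphi).$$
Consequently, a row that fails an audit has $z>L$, and hence $Z>4\iota$.

**Step 2: the scores of discarded rows.** Record the changes of configuration as a word. Each letter names a stream and says either that its current row became ready or that it was discarded. There are $2K\ell$ letters. A run with $J$ discards gives a word of length at most $K\ell+2J$.

Fix a legal word of length $b$. Let $Z^{(j)}$ be the score of its $j$th discarded row, in the configuration just before the discard. Later scores do not depend on that row. Integrating out the discarded rows from first to last and using (12), we obtain
$$\mathbb E\exp\Big(\sum_jZ^{(j)}\Big)\le2^b.$$
By Markov's inequality, the sum exceeds $b\log(8K\ell)+\log(1/\rho)$ with probability at most $\rho(4K\ell)^{-b}$. A union bound shows that, with probability $1-\rho$, every legal word satisfies
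$$\sum_jZ^{(j)}\le\iota(b+1).\tag{13}$$

**Step 3: the number of discards.** Write $J=J_a+J_r$ for the discards caused by audits and by step 5. Steps 1 and 2 give $4J_a\le K\ell+2J+1$. Hence $J\le K\ell+2J_r$.

Let $X=\sum_t1/n_t$. In round $t$, the current row of source $k(x_t)$ at level $2n_t$ is not ready. This level exists because rows of level $N$ are never ready. Charge $1/n_t$ to that row.

While a row of level $n$ is current but not ready, its source is drawn at most $12n\ell$ times. Each row is therefore charged at most $24\ell$, and
$$X\le24\ell(K\ell+J).$$
By Fact 1(a) with $\gamma=1/2$, with probability $1-\rho$ we have $J_r\le\frac32X/(200\ell)+2\iota$. Combining these inequalities gives
$$J\le K\ell+4\iota+0.36(K\ell+J).$$
So $J\le9K\iota$ and $X\lesssim K\iota^2$.

**Step 4: the scores of rows in use.** Let $Z_t$ be the score of the active row of $k(x_t)$ in step 4, or zero if the source is blank. Put $Z_{\max}=21K\iota^2$.

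By (13), the scores of all discarded rows sum to at most $Z_{\max}$. Also each $Z_t\le Z_{\max}$: apply (13) to the word up to round $t$ with a discard of that row appended.

Let $I_t$ indicate a discard in step 5 of round $t$. Apply Fact 1(a) with $\gamma=1/2$ to the variables $I_t\min(Z_t/Z_{\max},1)$, centered at their conditional means. Except with a further probability $\rho$,
$$\sum_t\frac{Z_t}{200\ell\,n_tZ_{\max}}\le2\sum_t\frac{I_tZ_t}{Z_{\max}}+4\iota\le2+4\iota.$$
Thus $\sum_tZ_t/n_t\lesssim K\iota^4$. Taking $z_t=L+18Z_t$ gives $\sum_tz_t/n_t\lesssim LK\iota^2+K\iota^4\lesssim\Lambda$. ∎

**Lemma 5.4.** *On the event of Lemma 5.3, the bounds (5) hold with $\vartheta_t=z_t/n_t$.*

*Proof.* In a blank round all errors are at most $R\le BR\vartheta_t$. Otherwise, every probe at $x=x_t$ satisfies
$$|\mathrm{lcb}_x(\varphi)-\mu|\le33\big(\sqrt{\vartheta_tv}+\vartheta_tR\big).$$
This gives the bound on $E^0_t$.

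In a climb, the coarse probe has
$$v\le B\sum_{j=1}^B\mathrm{Var}_x\big(F_{jN/B}-F_{(j-1)N/B}\big)\le R^2.$$
The fine probe uses at most $n/B$ positions, so it has $v\le R^2/B$. Their targets sum to $F_{i''}$, which is within $R/n$ of $F_i$. This bounds $|\tilde q_i-P_xF_i|$ as in (5).

Finally, (2) gives $P_xF_i=\mathrm{clip}(P_xF_i;\,P_xF_{i-1},\,P_xF_{i-1}+\delta)$. Clipping is nonexpansive in the maximum norm of its three arguments, so
$$|q_i-P_xF_i|\le\max\big(|\tilde q_i-P_xF_i|,\ |q_{i-1}-P_xF_{i-1}|\big).$$
Induction on $i$ finishes the proof. ∎

### 5.4 Diameter and returns to the start

**Lemma 5.5.** *An MDP of diameter at most $D$ has at most $1+4DA^{2D}$ states.*

*Proof.* For each $s\ne s_1$, some policy reaches $s$ from $s_1$ within $2D$ steps with probability at least $1/2$. The uniformly random policy therefore does so with probability at least $A^{-2D}/2$. These probabilities sum to at most $2D$. ∎

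Let $\beta_m$ be the probability that $\pi^*$, started at home, does not return within $m$ steps.

**Lemma 5.6.** *Suppose the MDP has span at most $H$ and a known $H$-return policy. For integers $1\le H\le m\le T$, put $\Lambda_m=Km\log A\,\log^4(2KT)$. There is a learner with*
$$\mathbb E\,\mathrm{Reg}(T)\lesssim\sqrt{H\Lambda_mT}+H\Lambda_m^{5/8}T^{3/8}+HT\min(1/m,\beta_m).$$

*Proof.* **Step 1: truncation.** Define an MDP $\mathcal M_m$ with states $(s,j)$, for $0\le j<m$, and starting state $o=(s_1,0)$. It follows the original dynamics, with $j$ counting steps, and moves to $o$ whenever the original system reaches home.

If $m$ steps pass without a return, the excursion is *cut*. The process then passes through $H$ idle states of reward zero and arrives at $o$. Idle states use an additional, trivial source.

For $\lambda\in[0,1]$, consider the largest expected sum of $r-\lambda$ until the next arrival at $o$. Its value at $o$ is continuous in $\lambda$, nonnegative at $\lambda=0$ and nonpositive at $\lambda=1$. Choose $\lambda_m$ at which it vanishes, and call the resulting value function $h_m$. By backward induction, $(\lambda_m,h_m)$ solves the Bellman equation of $\mathcal M_m$.

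Run any policy from $(s,j)$ until it arrives at $o$. Let $\tau\le m$ be the number of non-idle steps, $s'$ the original state after them, and $\chi$ the probability of a cut. By (1), the expected sum of $r-\lambda_m$ is at most
$$h(s)-\mathbb Eh(s')+(\lambda^*-\lambda_m)\mathbb E\tau-\lambda_mH\chi,\tag{14}$$
with equality for $\pi^*$.

From $o$ we have $|h(s_1)-\mathbb Eh(s')|\le H\chi$ and $\mathbb E\tau\ge\max(1,m\chi)$. Applying (14) to $\pi^*$ and to an optimal policy of $\mathcal M_m$ gives
$$-H/m\le\lambda^*-\lambda_m\le2H\min(1/m,\beta_m).\tag{15}$$
Substituting this back into (14) gives $|h_m|\le3H$.

**Step 2: a finite MDP for the analysis.** Put $M=300T^3$ and $S=2(AM)^m$. Run Algorithm 1 on $\mathcal M_m$ in local mode, with horizon $2T$, this value of $S$, $\bar H=6H$ and $\rho=1/(2T)$. Its parameter $\Lambda$ satisfies $H\le\Lambda\lesssim\Lambda_m$.

To analyze the run, draw a pool of $M$ independent inputs from each source. Let $\widehat{\mathcal M}$ be $\mathcal M_m$ with each input chosen uniformly from its pool. Every reachable non-idle state of $\widehat{\mathcal M}$ is specified by a sequence of fewer than $m$ actions and pool indices. So there are at most $S$ reachable states.

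Fix such a sequence and a further action, and condition on the entries with those indices in all pools. This determines a pair $x$. All but at most $m$ entries of its pool remain independent draws from its source. By Hoeffding's inequality and a union bound, with probability $1-1/T$ every reachable pair satisfies
$$|\widehat P_xh_m-P_xh_m|\le6H\Big(\sqrt{\log(2SAT)/M}+m/M\Big)\le\sqrt{\Lambda/(2T)}.$$
On this event, Theorem 2 applies to the reachable part of $\widehat{\mathcal M}$ with $\lambda_m$ and $h_m+3H$.

The local algorithm does not need to know the pools. Until a pool index repeats, its inputs in $\widehat{\mathcal M}$ are fresh draws from the true sources. Its runs on $\widehat{\mathcal M}$ and $\mathcal M_m$ can therefore be coupled to agree except with probability $2T^2/M\le1/T$. Since $\Lambda\ge H$ absorbs the additional term of local mode, on $\mathcal M_m$ we obtain
$$\mathbb E\sum_{t\le2T}(\lambda_m-r_t)\lesssim\sqrt{H\Lambda_mT}+H\Lambda_m^{5/8}T^{3/8}.\tag{16}$$

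**Step 3: simulation.** In the real system, follow this run. At each cut, go home with the return policy, ignore the inputs seen on the way, and feed the algorithm $H$ idle steps.

Let $\sigma$ be the number of simulated steps after $T$ real rounds, including all idle steps of any return already begun. Since $m\ge H$, we have $\sigma\le2T$. Each return has conditional expected length at most $H$. Thus the expected real regret against $\lambda_m$ is at most $\mathbb E\sum_{t\le\sigma}(\lambda_m-r_t)$.

The Bellman equation of $\mathcal M_m$ and optional stopping give $\mathbb E\sum_{\sigma<t\le2T}(\lambda_m-r_t)\ge-6H$. Combining this with (15) and (16) proves the lemma. ∎

Suppose in addition that $\pi^*$ next reaches home in expected time at most $H$ from every state. For $m=2H\lceil\log_2T\rceil$, Markov's inequality gives $\beta_m\le1/T$. Lemma 5.6 then gives regret $\tilde O(H\sqrt{KT\log A})$ for $T\ge H^5K\log A$, on any state space.

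## 6 Conclusions

When the uncertainty in a system consists of $K$ laws with observed inputs, learning needs no assumption on the dimension of those laws or on the regularity of the dynamics. The rate depends on how the learner can move. Bounded diameter gives $\sqrt T$, a known way home gives $T^{2/3}$, and bounded span alone gives no sublinear guarantee.

Our bounds are tight only after a horizon that is nearly linear in $K$ and polynomial in $D$ or $H$. They are statistical results: on general state spaces, the working set can be exponential in the excursion length. It remains open to find the rates at shorter horizons, and to treat input laws that vary continuously with the state.

## A Missing proofs from Section 4

### A.1 Lower bounds with bounded diameter or a reset

The construction places the two-state MDP of Jaksch et al. [2010] at the leaves of a deep tree. Leaves are observed in groups, as in the bandit problem of Chen et al. [2024].

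**Proposition A.1.** *The lower bounds in Theorem 1(a) and (b) hold up to absolute constants.*

*Proof.* Let $K'=\max(K,128)$. Take an integer $m\ge2\log_2K'$ and $p\le1/3$, and suppose
$$\gamma=\sqrt{\frac{Km\log A}{6000\,pT}}\le1.$$
Put $\varepsilon=p\gamma$ and $M=\lfloor(A-1)^m/K'\rfloor$. Since $(A-1)^{m/2}\ge K'\ge128$, we have $\log(1+M/64)\ge(m\log A)/28$.

**The MDP.** Take a tree with branching at most $A-1$ and $K'M$ leaves, all at depth $m$. Divide the leaves into $K'$ groups of size $M$. The root is home, and one action resets to it from every state. At an internal node the reward is $1/2$, and the other actions choose children.

Each leaf consists of two states, $0$ and $1$, with rewards $0$ and $1$, and is entered at $0$. Every non-reset action switches between the two states with probability $p$. At one *special* leaf, the probability of moving from $0$ to $1$ is instead $p+\varepsilon$.

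The input of a group consists of independent bits: one per leaf for moving up, and one for moving down. Assign the internal nodes to the first group. If $K\ge128$, each group has its own source. Otherwise one source carries the bits of all groups. The diameter is at most $1+m+1/p$.

**The span.** Let $\lambda^*=(p+\varepsilon)/(2p+\varepsilon)=1/2+\Delta$, so that $\gamma/6\le\Delta\le\gamma/4$. Let $u=1/(2p)$ at state $1$ of every leaf, and $u=0$ elsewhere. Then
$$r_x+P_xu-u(s)\le\tfrac12+\tfrac\gamma2\,\mathbf 1\{s\text{ is in the special leaf}\}.\tag{17}$$

Let $\overline h$ equal $u$, except that it is $1/(2p+\varepsilon)$ at state $1$ of the special leaf. Let $\underline h$ equal $\overline h$ on the special leaf, $-i\Delta$ at its ancestor at distance $i$, and $-m\Delta-1$ elsewhere.

The monotone map $F\mapsto\max_a(r+PF)-\lambda^*$ sends $\underline h$ to a function at least $\underline h$, and $\overline h$ to a function at most $\overline h$. Iterating it from $\underline h$ gives a solution of (1) between the two. So the span is at most $1/(2p)+m\gamma/4+1$.

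**The regret.** Let $N_k$ count the rounds spent in group $k$. In the null model with no special leaf, some $k$ has $\mathbb EN_k\le T/K'$. Then $\Pr(N_k>16T/K')\le1/16$.

This event depends on the bits of group $k$ only through their first $n=\lfloor128T/K'\rfloor$ draws. Choose the special leaf uniformly in group $k$. The $\chi^2$ divergence of the resulting law of those draws from the null law is
$$\frac1M\Big[\Big(1+\frac{\varepsilon^2}{p(1-p)}\Big)^{n}-1\Big]\le\frac1{64}.$$
Their total variation distance is therefore at most $1/16$. Under the mixture, $\mathbb EN_k\le16T/K'+T/8\le T/4$. Summing (17) gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{\gamma T}6-\frac{\gamma T}8=\frac{\gamma T}{24}.$$

For (a), take $m=\lfloor D/3\rfloor$ and $p=3/D$. The diameter is at most $D$.

For (b), take $m=\lfloor(HT/(K\log A))^{1/3}\rfloor$ and $p=2/H$. Then $m\gamma\le H/100$, so the span is at most $H$.

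In both cases the hypotheses of Theorem 1 ensure $m\ge2\log_2K'$ and $\gamma\le1$, and $\gamma T$ has the stated order. ∎

### A.2 Linear regret with bounded span

**Proposition A.2.** *Theorem 1(c) holds.*

*Proof.* Attach an independent uniform bit $b_w$ to every set $w\subseteq\{1,\dots,T\}$. An input consists of a uniform ticket $i\in\{1,\dots,T\}$ together with the table $(b_w)_{w\not\ni i}$. For fixed bits, this defines the single unknown source.

The states are the start $(\emptyset,1)$ and all pairs $(w,y)$ with $w\ne\emptyset$ and $y\in\{0,1\}$. The reward is $y$. If $w$ contains all tickets, the system returns to the start.

Otherwise, action $a\in\{0,1\}$ leads to $(w\cup\{i\},y')$. Here $y'=1$ if $i\in w$ or if $a$ equals the table's entry for $w$, and $y'=0$ otherwise. This is a known function of the state, action and input.

Every state can be reached from every other, so the MDP is communicating. Playing $a=b_w$ always gives $y'=1$. Thus (1) holds with $\lambda^*=1$ and $h(w,y)=y$.

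In round $t\le T$, the set $w$ consists of exactly the tickets seen so far. None of their tables contains $b_w$, so $a_t$ is independent of $b_w$. Hence
$$\Pr(r_{t+1}=0)\ge\frac12\Big(1-\frac{t-1}T\Big).$$
Summing over $t<T$ gives expected regret at least $(T-1)/4$ on average over the bits, and so for some choice of them. ∎

## B Useful deviation inequalities

**Fact 1 (Freedman-type bounds).** *Let $X_1,\dots,X_n$ be martingale differences with $|X_i|\le b$, and let $V$ be the sum of their conditional variances.*

*(a) For fixed $0<\gamma\le1/b$ and $u>0$, with probability $1-2e^{-u}$, $\ |\sum_iX_i|\le\gamma V+u/\gamma$.*

*(b) For $u\ge1$, with probability $1-2ne^{-u}$, $\ |\sum_iX_i|\le3\sqrt{uV}+2bu$.*

*Proof.* Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb E\exp(\pm\gamma\sum_iX_i-\gamma^2V)\le1$. Markov's inequality gives (a).

For (b), apply (a) with $\gamma=2^{-j}/b$ for all $0\le j<n$. If $\sqrt{u/V}\ge1/b$, use $j=0$. Otherwise use the value of $\gamma$ in $[\sqrt{u/V},2\sqrt{u/V})$, which exists because $V\le nb^2$. ∎

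**Lemma B.1.** *Let $F_t:\mathcal S\to[0,b]$ be determined before $\xi_t$ is drawn, and suppose it changes at most $Q$ times. With probability $1-\rho/(6T)$, the bounds (6) and (7) hold.*

*Proof.* Write
$$d_t(F)=[F_t(s_t)-F_t(s_{t+1})]+[F_t(s_{t+1})-P_tF_t].$$
The first brackets sum to at most $b(Q+1)$ in absolute value. The second brackets are martingale differences with total conditional variance $\mathbb V(F)$. Fact 1(b) with $u=5\iota$ gives (6).

For (7), observe that
$$\mathrm{Var}_t(F)=-d_t(F^2)+F(s_t)^2-(P_tF)^2\le-d_t(F^2)+2b\,d_t(F)^+.$$
Apply (6) to $F^2$ and use $\mathrm{Var}_t(F^2)\le4b^2\mathrm{Var}_t(F)$. This gives
$$\mathbb V(F)\lesssim b\sqrt{\iota\mathbb V(F)}+b^2(Q+\iota)+b\sum_td_t(F)^+.$$
Solving for $\mathbb V(F)$ gives the bound with positive parts. Applying the same argument to $b-F$ gives the bound with negative parts. ∎
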